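# Bounding the Error of Interpolated Velocity Fields along Rays

Claude

*Autonomous unpublished manuscript*

## Abstract

The velocity field of an $f$-divergence gradient flow can be estimated from samples by fitting a local linear model. Liu et al. (2024) bound the error of this estimator through an auxiliary constrained problem and its KKT conditions. We obtain their bound, under the same assumptions and with the same constants, by following the slope of the objective along a ray. The proof needs no auxiliary lemma, and it also shows that the estimator exists and is unique. One further application of Markov's inequality shows that the eigenvalue constant in the theorem cannot stay fixed as the bandwidth vanishes. The ray argument allows this constant to vary, and in rescaled coordinates it proves consistency with no eigenvalue assumption.

## 1. Introduction

A Wasserstein Gradient Flow (WGF) transports particles with density $q$ toward a target density $p$. When the objective is an $f$-divergence, the velocity of the particles is $\nabla(h\circ r)$, where $r=p/q$ and $h$ is determined by the divergence (Gao et al., 2019; Yi et al., 2023). Often only samples from $p$ and $q$ are available, so this field has to be estimated.

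Liu et al. (2024) estimate it by the slope of an affine function that maximizes a kernel-weighted variational objective. Their main result, Theorem 4.8, bounds the error by a sampling term plus a bias term. The proof restricts the objective to a ball and introduces a Lagrange multiplier. It then applies a multivariate mean value theorem to the KKT equation, bounds the gradient at the true parameter, and finally shows that the constraint was inactive. We know of no other proof of this theorem. Holzmann and Meister (2026) analyze a related local polynomial estimator, but their objective is quadratic and has a closed-form solution.

Convexity is a classical way to locate a minimizer. Hjort and Pollard (1993, Lemma 2) argue along rays. Negahban et al. (2012), Fan et al. (2018) and d'Orsi et al. (2021, Theorem 3.1) combine a gradient bound with local curvature. Kuchibhotla (2018) obtains related bounds from a fixed point theorem, under two-sided control of the Hessian.

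In this paper, we use the ray idea to **reduce the theorem to a fact about one variable**: a convex function whose slope starts at $-\Lambda\rho$ or higher, and grows at rate at least $\Lambda$ until past $\rho$, increases beyond $\rho$. This removes the multiplier, the KKT equation, its multivariate expansion and the analysis of the constraint. For the gradient at the true parameter we use the same ingredients as Liu et al. (2024), with their bias lemma condensed to two lines. The complete proof is Appendix A, and it relies on none of the results cited above.

## 2. Background

**Notation**: $\|\cdot\|$ denotes the Euclidean norm for vectors and the operator norm for matrices. We write $\hat{\mathbb E}_p$ and $\hat{\mathbb E}_q$ for averages over $n$ i.i.d. draws from $p$ and from $q$, both densities on $\mathcal X\subseteq\mathbb R^d$. Fix a point $x^\star\in\mathcal X$ and a bandwidth $\sigma>0$, and let

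$$\tilde x:=[x^\top,1]^\top,\qquad k(y):=e^{-\|y\|^2/2},\qquad \omega(x):=\sigma^{-d}\,k\big((x-x^\star)/\sigma\big).$$

We omit the argument $x$ where no confusion can arise.

### 2.1 Velocity Fields and Mirror Divergences

The WGF of $D_\phi[p,q]=\mathbb E_q[\phi(r)]$ has velocity field $\nabla u$, where $u:=h\circ r$ and $h(r)=r\phi'(r)-\phi(r)$. Liu et al. (2024) call $D_\psi$ a *mirror* of $D_\phi$ if $\psi'$ and $h$ differ by a constant. This constant does not affect the field and, as in their proof, we normalize so that $h=\psi'$.

Let $g$ be the convex conjugate of $\psi$, written $\psi_{\rm con}$ in their paper. It is taken to be twice differentiable wherever the hypotheses below evaluate $g''$. By the Fenchel–Young inequality, $t\mapsto g(t)-rt$ is minimized at $t=\psi'(r)$. Hence

$$g'(u)=r. \tag{1}$$

### 2.2 Local Linear Estimator

For $\theta=[w^\top,b]^\top\in\mathbb R^{d+1}$, define the convex function

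$$F(\theta):=\hat{\mathbb E}_q\big[\omega\, g(\langle\theta,\tilde x\rangle)\big]-\hat{\mathbb E}_p\big[\omega\,\langle\theta,\tilde x\rangle\big]. \tag{2}$$

This is $-\sigma^{-d}$ times the objective of Liu et al. (2024). Their estimator is the slope $\hat w$ of a stationary point $\hat\theta=[\hat w^\top,\hat b]^\top$ of $F$. The true parameter $\theta^*$ has components

$$w^*:=\nabla u(x^\star),\qquad b^*:=u(x^\star)-\langle w^*,x^\star\rangle,$$

so that $u^*(x):=\langle\theta^*,\tilde x\rangle$ is the tangent plane of $u$ at $x^\star$.

## 3. Error Bounds along Rays

### 3.1 Effectiveness of the Local Linear Estimator

The four assumptions below are Assumptions 4.4–4.7 of Liu et al. (2024), in our notation.

**Assumption 3.1.** $\sup_{x\in\mathcal X}\|\nabla^2u(x)\|\le\kappa$.

As in the Taylor expansion of the original proof, the bound is understood to hold along the segments joining $x^\star$ to points of $\mathcal X$. This is automatic if $\mathcal X$ is convex.

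**Assumption 3.2.** For a constant $C_k>0$ that does not depend on $\sigma$,

$$\tfrac12\,\mathbb E_q\big[\omega\,\|x-x^\star\|^2\,\|\tilde x\|\big]\le C_k\sigma^2 .$$

Substituting $x=x^\star+\sigma y$ gives the integral form in which it was originally stated.

**Assumption 3.3.** There are $V,\sigma_1>0$ such that, for $\sigma<\sigma_1$,

$$\operatorname{tr}\operatorname{Cov}_p[\omega\tilde x]\le V\sigma^{-d},\qquad \operatorname{tr}\operatorname{Cov}_q[\omega\, g'(u^*)\tilde x]\le V\sigma^{-d}.$$

Here we have only named the constants in the original $O(\sigma^{-d})$ conditions.

**Assumption 3.4.** For every $x\in\mathcal X$, we have $g''\le C$ on the closed interval between $u(x)$ and $u^*(x)$.

**Theorem 3.5.** *Let Assumptions 3.1–3.4 hold, and let $W,B,\Lambda>0$ satisfy $\|w^*\|\le W$ and $|b^*|\le B$. Denote by $\mathcal E$ the event*

$$\lambda_{\min}\big[\nabla^2F(\theta)\big]\ge\Lambda\quad\text{whenever }\|w\|<2W\text{ and }|b|<2B. \tag{3}$$

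*For $\delta\in(0,1)$, put*

$$K:=2\sqrt{V/\delta},\qquad \rho:=\frac1\Lambda\left(\frac{K}{\sqrt{n\sigma^d}}+\kappa\, C_k\, C\,\sigma^2\right).$$

*Suppose that either*

- *(a) $\sigma<\sigma_1$ and $\rho<\min(W,B)$, or*
- *(b) $2CC_k\sigma^2\le\delta\Lambda$.*

*Then, with probability at least $\mathbb P(\mathcal E)-\delta$, the function $F$ has exactly one stationary point, and*

$$\|\hat w-w^*\|\le\|\hat\theta-\theta^*\|\le\rho .$$

Appendix A contains the proof.

Theorem 4.8 of Liu et al. (2024) assumes that $W,B,\Lambda$ do not depend on $n$ or $\sigma$, and that (3) holds with high probability. It concludes that, for some $\sigma_0,N,K$, the bound $\|\hat w-w^*\|\le\rho$ holds with high probability whenever $\sigma<\sigma_0$ and $n>N$. These quantifiers can be read in two ways, and Theorem 3.5 covers both.

The original proof lets $\sigma\to0$ and $n\sigma^d\to\infty$ in order to reach $\rho<\min(W,B)$. This is case (a), which is the substance of the theorem. It is a statement about each fixed $n$ and $\sigma$, so $W,B,\Lambda$ may also depend on them.

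Read literally, the statement asks for an $N$ that does not depend on $\sigma$. Case (b) provides this, since it places no condition on $n$. However, it holds for a degenerate reason. We show in Appendix A that

$$\mathbb P(\mathcal E)\le 2CC_k\sigma^2/\Lambda. \tag{4}$$

Thus, for fixed $\Lambda$, condition (3) cannot hold with high probability once $\sigma$ is small.

Case (a) makes no use of (4), and it is not vacuous. For example, take the forward KL field, where $g(t)=t^2/2+t$, and fix $\sigma<\sigma_1$. The Hessian $\hat{\mathbb E}_q[\omega\tilde x\tilde x^\top]$ does not depend on $\theta$ and converges to a positive definite matrix as $n\to\infty$. If $\Lambda$ is half the smallest eigenvalue of the limit, then $\mathbb P(\mathcal E)\to1$, however large $W$ and $B$ are.

### 3.2 Consistency via Rescaled Coordinates

This subsection is not needed for Theorem 3.5. It shows that the ray argument remains informative as $\sigma\to0$. The reason for (4) is that $\tilde x$ is almost constant across the kernel window. The usual remedy in local polynomial fitting is to center and rescale the inputs (Fan et al., 1995; Fan and Gijbels, 1996). This changes neither the estimator nor the argument, and the eigenvalue condition can then be verified.

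**Proposition 3.6.** *Let Assumptions 3.1 and 3.4 hold, and let $g''$ be continuous and positive on $\mathbb R$. Suppose that $q$ and $r$ are bounded, and that $q\ge q_0>0$ on a ball around $x^\star$. If $\sigma\to0$ and $n\sigma^d\to\infty$, then $F$ has exactly one stationary point with probability tending to one, and*

$$\|\hat w-w^*\|=O_p\left(\frac1{\sqrt{n\sigma^{d+2}}}+\sigma\right).$$

The proof is given in Appendix B.

The condition on $g$ covers both the forward KL field and the backward KL field, where $g(t)=e^{t-1}$. For either field, all the hypotheses hold if $p$ and $q$ are smooth and positive on a closed cube $\mathcal X$ with $x^\star$ in its interior. Taking $\sigma\asymp n^{-1/(d+4)}$ gives the rate $n^{-1/(d+4)}$. This agrees with the rate of Holzmann and Meister (2026, Remark 11) for the gradient of a ratio with Hölder smoothness two.

## 4. Limitations

By (4), the bias term $\kappa C_kC\sigma^2/\Lambda$ in $\rho$ is at least $\kappa\,\mathbb P(\mathcal E)/2$. So when $\kappa>0$, the original bound does not by itself give consistency, or the rate $n^{-2/(d+4)}$ that Liu et al. (2024) deduce from it. This is a feature of the statement, whichever proof is used. Proposition 3.6 gives consistency at a slower rate, under its own hypotheses.

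All our bounds concern one point $x^\star$ and i.i.d. samples. They do not address the dependence between particles that arises when the flow is iterated.

## 5. Conclusion

The error bound for local linear velocity field estimation follows from a bound on one gradient and the convexity of the objective along rays. This argument keeps the original constants, gives existence and uniqueness of the estimator, and carries over to the rescaled coordinates needed for consistency.

## A. Proof of Theorem 3.5

*Proof.* **Case (a).** Let

$$s:=\nabla F(\theta^*)=\hat{\mathbb E}_q[\omega\, g'(u^*)\tilde x]-\hat{\mathbb E}_p[\omega\tilde x].$$

By (1), Assumption 3.4, and Taylor's theorem with Assumption 3.1,

$$|g'(u^*)-r|=|g'(u^*)-g'(u)|\le C|u^*-u|\le\tfrac12C\kappa\|x-x^\star\|^2. \tag{5}$$

Since $p=rq$, Assumption 3.2 gives

$$\|\mathbb Es\|=\big\|\mathbb E_q[\omega\,(g'(u^*)-r)\,\tilde x]\big\|\le\kappa C_kC\sigma^2 .$$

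Each of the two averages in $s$ has covariance trace at most $V/(n\sigma^d)$, so $\mathbb E\|s-\mathbb Es\|^2\le4V/(n\sigma^d)$. By Chebyshev's inequality, $\|s\|\le\Lambda\rho$ with probability at least $1-\delta$. Suppose that this event and $\mathcal E$ both occur.

For any unit vector $v$, consider the convex function $f(t):=F(\theta^*+tv)$. Its initial slope is $f'(0)=\langle s,v\rangle\ge-\Lambda\rho$. For $0\le t<\min(W,B)$, the point $\theta^*+tv$ lies in the region of (3), so $f''(t)\ge\Lambda$. Therefore

$$f'(t)\ge\Lambda(t-\rho)>0\qquad\text{for }\rho<t<\min(W,B),$$

and convexity gives $f(t)>f(\rho)$ for every $t>\rho$.

Thus every point outside the closed ball $\|\theta-\theta^*\|\le\rho$ has a larger value of $F$ than some point of the ball. On the ball, $F$ is continuous and strictly convex by (3). So $F$ has exactly one global minimizer, and it lies in the ball. Since $F$ is convex and is differentiable at this minimizer, it is the only stationary point.

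**Case (b).** Let $v:=[1,0,\dots,0,-x_1^\star]^\top$, so that $\|v\|\ge1$ and $\langle v,\tilde x\rangle=x_1-x_1^\star$. On $\mathcal E$, Assumption 3.4 gives

$$\Lambda\le v^\top\nabla^2F(\theta^*)\,v=\hat{\mathbb E}_q\big[\omega\, g''(u^*)(x_1-x_1^\star)^2\big]\le C\,\hat{\mathbb E}_q\big[\omega\|x-x^\star\|^2\big].$$

By Assumption 3.2 and $\|\tilde x\|\ge1$, the right side has mean at most $2CC_k\sigma^2$. Markov's inequality now yields (4). In case (b), this gives $\mathbb P(\mathcal E)-\delta\le0$, and the claim follows. ∎

## B. Proof of Proposition 3.6

*Proof.* Take $\sigma\le1$ so small that $q\ge q_0$ on $\|x-x^\star\|\le\sigma$. Put

$$y:=\frac{x-x^\star}{\sigma},\qquad z:=[y^\top,1]^\top,\qquad \vartheta:=[\sigma w^\top,\ b+\langle w,x^\star\rangle]^\top .$$

Then $\langle\theta,\tilde x\rangle=\langle\vartheta,z\rangle$. The map $\theta\mapsto\vartheta$ is linear and invertible, so it preserves stationary points. It sends $\theta^*$ to $\vartheta^*=[\sigma w^{*\top},u(x^\star)]^\top$.

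Besides (5), the proof of case (a) uses only Assumptions 3.2 and 3.3 and a lower bound on the Hessian in an open ball around the true parameter. We check these with $z$ in place of $\tilde x$, for the ball $\|\vartheta-\vartheta^*\|<1$.

**Moments.** Since $q$ is bounded and $k$ is Gaussian, the substitution $x=x^\star+\sigma y$ gives

$$\mathbb E_q\big[\omega(1+\|y\|)^3\big]=O(1),\qquad \mathbb E_q\big[\omega^2(1+\|y\|)^6\big]=O(\sigma^{-d}).$$

The same holds under $p=rq$, which is also bounded. As $\|z\|\le1+\|y\|$, the first estimate gives Assumption 3.2 for $z$. By (5), $|g'(u^*)|\le\sup r+\frac12C\kappa\|y\|^2$, so the second estimate gives Assumption 3.3 for $z$.

**Hessian.** If $\|y\|\le1$ and $\|\vartheta-\vartheta^*\|<1$, then $\langle\vartheta,z\rangle$ lies in a compact interval that does not depend on $\sigma$. For such $y$ and $\vartheta$, we therefore have $k(y)\,g''(\langle\vartheta,z\rangle)\ge c$ for a fixed $c>0$. Hence, throughout the ball,

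$$\nabla_\vartheta^2F\succeq cM,\qquad M:=\sigma^{-d}\,\hat{\mathbb E}_q\big[\mathbf 1\{\|y\|\le1\}\,zz^\top\big].$$

The mean of $M$ satisfies $\mathbb EM\succeq q_0\int_{\|y\|\le1}zz^\top dy$, and the right side is a fixed positive definite matrix. Each entry of $M$ has variance at most

$$n^{-1}\sigma^{-2d}\,\mathbb P_q(\|y\|\le1)=O\big((n\sigma^d)^{-1}\big)\to0 .$$

So, with probability tending to one, the smallest eigenvalue of the Hessian exceeds a fixed positive constant on the whole ball.

For each fixed $\delta$, the resulting radius $\rho$ is $O((n\sigma^d)^{-1/2}+\sigma^2)$, and so is eventually less than $1$. The proof of case (a) then gives a unique stationary point with probability tending to one, and

$$\sigma\|\hat w-w^*\|\le\|\hat\vartheta-\vartheta^*\|=O_p\big((n\sigma^d)^{-1/2}+\sigma^2\big).$$

Dividing by $\sigma$ gives the stated rate. ∎
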